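\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\el}{\operatorname{el}}
\newcommand{\supp}{\operatorname{supp}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{All high-contrast limits of the clamped plate equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a clamped Kirchhoff plate in a bounded planar domain whose modulus of bending is $m$ on an island and $1$ elsewhere. On a fixed island the solution becomes a linear polynomial as $m\to\infty$. We determine all limits that occur when the island may vary, together with their dependence on the contrast. Write $m=1+tM$ and let $M\to\infty$. We prove that the weak limits of the solution operator, relative to that of the homogeneous plate, are exactly the functions $\int(1+t\lambda)^{-1}dE(\lambda)$, where $E$ is any positive operator-valued measure on $[0,\infty]$ of total mass $I$. Each of them is reached with a single smooth, simply connected island of vanishing area. Consequently, a kernel is a uniform limit of Green's functions of such plates if and only if it lies between zero and the homogeneous Green's function in the positive semidefinite order. Moreover, every lower semicontinuous quadratic energy above the homogeneous one, local or not, is a limit with strong $H^2$ convergence of solutions. The same characterization holds in the plane for scalar equations of any order $2k\ge4$ with positive definite energy density, and it fails for order two. The construction gives no rate in the contrast.
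\end{abstract}

\section{INTRODUCTION}

We study a clamped plate whose modulus of bending equals $m\gg1$ on a highly-bending island $\omega$ and $1$ elsewhere. Our aim is to find every limit that the solution operator can have as $m\to\infty$ when the shape of the island is unrestricted. These limits are the operators that a model of a composite plate has to describe, and that a solver has to handle, if it is to be robust in both contrast and geometry.

For a fixed island and a fixed mesh, the answer is given by the singular perturbation analysis (SPA) of Aksoylu and Yeter \cite{AY}, which extends that of \cite{AGKS} from diffusion to plates. The solution tends to a linear polynomial on the island, and the limiting Schur complement is a rank-3 perturbation of the lowly-bending block. The preconditioner of \cite{AY} is built on this low-rank perturbation (LRP). Anisotropic plates and equations of order $2k$ are proposed there as the next cases to treat. Recent spectral results for fixed inclusions can be found in \cite{CJW,WCJ}.

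We carry out the SPA with the island allowed to vary. Let $G_\omega(m)$ be the solution operator and $G_0$ that of the homogeneous plate. Our main result, Theorem~\ref{thm:main}, says that the limits
\begin{equation}\label{eq:intro}
G_{\omega_n}(1+tM_n)\ \longrightarrow\ \Big(\int_{[0,\infty]}\frac{dE(\lambda)}{1+t\lambda}\Big)G_0
\qquad\text{for all }t>0,\qquad M_n\to\infty,
\end{equation}
are the only possible ones in the weak operator topology, and that \emph{all of them occur}. Here $E$ is any measure of total mass $I$ whose values are positive semidefinite operators on the energy space. It suffices to take each $\omega_n$ smooth and simply connected, with area tending to zero. Thus the binary isotropic plate of \cite{AY} has among its limits every stiffer anisotropic plate, every additional quadratic energy of order $2k$, and every additional nonlocal quadratic energy. One can also prescribe how the plate passes from one such behavior to the next as the contrast grows.

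High-contrast limits have been studied extensively for second order equations. For diffusion, the maximum principle confines them to Dirichlet forms \cite{Mosco}, and the closure in three dimensions was found by Camar-Eddine and Seppecher \cite{CS02}. In the plane, limits of equicoercive diffusion energies remain local \cite{BC07}. The result closest to ours is the theorem of Camar-Eddine and Seppecher \cite{CS03} that in three-dimensional elasticity every nonnegative lower semicontinuous quadratic functional vanishing on rigid motions is a limit. It prescribes one limit energy, rather than the response of one geometry to a whole range of contrasts. The responses of planar spring networks were characterized in \cite{GMO}.

Much less is available for plates. Briane and Casado-D\'iaz \cite{BC12} proved that the limit is a local plate equation when the coefficients are bounded in $L^1$. For the related Stokes problem they showed that a very stiff strip produces higher derivatives when this bound fails. Limit models for periodic stiffeners were derived in \cite{LW}. We know of no earlier characterization of the limits for an equation of order four or higher.

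That the response of a two-phase medium is a Stieltjes function of the contrast is classical \cite{Bergman,GP}, and the necessity of \eqref{eq:intro} is a version of this fact. The difficulty is to decide which Stieltjes functions occur. For the effective conductivity of two isotropic phases this was settled in the plane, see \cite[\S18.5]{Milton}, and posed as a problem in three dimensions in \cite{MiltonOpen}. We settle the corresponding question for the whole solution operator of a plate in the high-contrast regime. We do not address bounded contrast.

From \cite{CS03} we borrow the plan of reducing to energies of finite rank and realizing these by trusses. A plate, however, does not come with the parts of a truss. A thin rib resists bending and torsion with comparable stiffness, rigid pieces that touch at a corner are welded together, and the surrounding material cannot be removed. We use three devices. First, a row of rigid blocks separated by narrow gaps forbids torsion and leaves bending free. The scaling is that of lubrication theory. If the deflection is read as a stream function, as in \cite{BC12}, the row is an inextensible bar. Second, a finely zigzagged closed chain of such bars restricts nothing in the limit. Third, we double the chain into a thin ladder whose width follows a bending moment diagram, as in the lenticular trusses of graphic statics. The ladder transmits exactly one prescribed linear functional of the solution to a single spring.

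The article is organized as follows. In \S\ref{sec:pde} we set up the problem and reduce it to LRPs of the homogeneous plate. In \S\ref{sec:truss} we build trusses inside a plate, and in \S\ref{sec:lrp} we use them to produce any prescribed LRP. The main theorem and its consequences are proved in \S\ref{sec:main}. Equations of order $2k$ are treated in \S\ref{sec:2k}.

\section{THE UNDERLYING PDE AND ITS SPECTRAL MEASURE}\label{sec:pde}

\subsection{Bilinear forms}

Let $\Omega\subset\R^2$ be bounded, open and connected, and let $H=H_0^2(\Omega)$, with functions extended by zero. Let $W$ be a positive definite quadratic form on symmetric $2\times2$ matrices. The main example is the isotropic plate of \cite{AY},
\begin{equation}\label{eq:iso}
W(D^2u)=\sigma(\Delta u)^2+(1-\sigma)|D^2u|^2,\qquad 0<\sigma<1/2 .
\end{equation}
For measurable $\omega\subset\Omega$ put
\[
\|u\|^2=a(u,u)=\int_\Omega W(D^2u)\,dx,\qquad
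b_\omega(u)=a(\cN_\omega u,u)=\int_\omega W(D^2u)\,dx .
\]
We use $a$ as the inner product of $H$. The self-adjoint operator $\cN_\omega$ satisfies $0\le\cN_\omega\le I$ and plays the role of the Neumann matrix in \cite{AY}. The deflection under a load $f\in H^*$ minimizes $\|u\|^2+(m-1)b_\omega(u)-2f(u)$. It equals $G_\omega(m)f$, where
\[
G_\omega(m)=\big(I+(m-1)\cN_\omega\big)^{-1}G_0
\]
and $G_0:H^*\to H$ is the Riesz map. An \emph{island} is the interior of a smooth Jordan curve, with closure contained in $\Omega$.

For a discontinuous coefficient $\alpha$, the energy based on \eqref{eq:iso} differs from $\int\alpha(\Delta u)^2$. The density of the latter is only semidefinite, and it is not covered here.

\subsection{Effects of high contrast on the spectral measure}

Let $\cE$ be the set of weakly countably additive Borel measures $E$ on the compact interval $[0,\infty]$ whose values are positive semidefinite operators on $H$, with $E([0,\infty])=I$. We write $E_n\to E$ if $\int\phi\,dE_n\to\int\phi\,dE$ in the weak operator topology for every $\phi\in C[0,\infty]$. For $t>0$ define
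\[
F_E(t)=\int_{[0,\infty]}\phi_t\,dE,\qquad \phi_t(\lambda)=\frac1{1+t\lambda},\quad \phi_t(\infty)=0 .
\]
Let $E_{\omega,M}\in\cE$ be the spectral measure of $M\cN_\omega$. Then
\[
G_\omega(1+tM)=F_{E_{\omega,M}}(t)\,G_0 .
\]

\begin{lemma}\label{lem:top}
\begin{itemize}
\item[(a)] $\cE$ is compact and metrizable.
\item[(b)] $E_n\to E$ if and only if $F_{E_n}(t)\to F_E(t)$ weakly for every $t>0$. If $E_n$ and $E$ are projection-valued, this convergence is strong.
\item[(c)] If $M$ is fixed and $|\omega_n\triangle\omega|\to0$, then $E_{\omega_n,M}\to E_{\omega,M}$.
\end{itemize}
\end{lemma}

\begin{proof}
By the Riesz representation theorem, $\cE$ is the set of positive linear maps from $C[0,\infty]$ to the self-adjoint operators that send $1$ to $I$. These maps have norm one, and $C[0,\infty]$ and $H$ are separable. A diagonal argument gives (a).

Since $(t-t')\phi_t\phi_{t'}=t\phi_t-t'\phi_{t'}$, the closed span of $1$ and the $\phi_t$ is an algebra. By the Stone--Weierstrass theorem it is $C[0,\infty]$, which gives the equivalence in (b). For a projection-valued measure, $F_E(t)^2=\int\phi_t^2\,dE$. Hence in that case $\|F_{E_n}(t)x\|\to\|F_E(t)x\|$ for every $x$, and weak convergence becomes strong.

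Finally, $\|(\cN_{\omega_n}-\cN_\omega)u\|^2\le b_{\omega_n\triangle\omega}(u)\to0$ for every $u$. So the resolvents converge strongly, and (c) follows from (b).
\end{proof}

The next lemma reduces the problem to LRPs. It is the classical dilation argument of Naimark and Halmos; see \cite{Halmos}.

\begin{lemma}\label{lem:dil}
The spectral measures of positive semidefinite operators of finite rank are dense in $\cE$.
\end{lemma}

\begin{proof}
By passing to Riemann sums, it suffices to treat $E=\sum_{i=1}^pE_i\delta_{\lambda_i}$ with all $\lambda_i$ finite. Let $X\subset H$ be finite-dimensional, with orthogonal projection $P$. Choose isometries $U_i:X\to H$ with mutually orthogonal ranges. Then $V=\sum_iU_i(PE_iP)^{1/2}$ is an isometry from $X$ into $H$. After composing all $U_i$ with one orthogonal operator of $H$, we may assume that $Vx=x$ on $X$.

Let $\Pi_i$ be the projection onto $U_iX$. For $x\in X$ we have $\sum_i\Pi_ix=x$ and $\|\Pi_ix\|^2=a(E_ix,x)$. So the spectral measure of $\sum_i\lambda_i\Pi_i$ has the same compression to $X$ as $E$. Now let $X$ increase to a dense subspace.
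\end{proof}

\section{BARS, SPRINGS AND TRUSSES INSIDE A PLATE}\label{sec:truss}

Let $J$ be the counterclockwise rotation by $\pi/2$, and put
\[
Tu=-J\nabla u\in H_0^1(\Omega;\R^2).
\]
A \emph{rigid motion} is a field $R(x)=\xi+\theta J(x-p)$. Its component along any straight line is constant on that line.

Near a segment $I=[p,q]$ with unit direction $e$ we use coordinates $x=p+se+yJe$, so that $e\cdot Tu=\partial_yu$. For an $H^1$ vector field $v$, let $c_I(v)$ be the mean of $e\cdot v$ over $I$. For vectors $\xi_p,\xi_q$ at the end points, the \emph{elongation} of $I$ is $\el_I(\xi)=e\cdot(\xi_q-\xi_p)$. Let $\kappa_I>0$ be the least value of $W(D^2u)$ among quadratic polynomials with $\partial_s(e\cdot Tu)=1$, and let $\Xi_I$ be the minimizing Hessian. Then, pointwise for every $u$,
\begin{equation}\label{eq:kappa}
W(D^2u)\ge\kappa_I\,|\partial_s(e\cdot Tu)|^2 .
\end{equation}

A \emph{truss} is a finite family of closed segments in $\Omega$, called members, any two of which are disjoint or meet only in a common end point. The end points are its \emph{nodes}. Each member is declared to be a \emph{bar} or a \emph{spring}, and the springs are pairwise disjoint. A function $u$ is \emph{compatible} with the truss if $u\in C_c^\infty(\Omega)$ and $e\cdot Tu$ is constant along each bar.

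We fix $\chi\in C_c^\infty(-1,1)$ with $\chi=1$ on $[-1/2,1/2]$. Constants $c$ and $C$ may depend on all objects chosen earlier, but not on the small parameter under discussion.

\subsection{Local modifications}

\begin{lemma}\label{lem:corr}
Let $d$ be smooth and compactly supported in the interior of a segment $I$, with $|d^{(j)}|\le A\rho^{1-j}$ for $0\le j\le2$. Then there is a smooth $\varphi$ supported in $\supp d\times[-\rho,\rho]$ such that $e\cdot T\varphi=d$ on $I$ and $|D^2\varphi|\le CA$.
\end{lemma}

\begin{proof}
Take $\varphi=d(s)\,y\,\chi(y/\rho)$.
\end{proof}

\begin{lemma}\label{lem:node}
Let $u$ be compatible with a truss. For each node $p$ let $R_p$ be a rigid motion with $R_p(p)=Tu(p)$. For small $\rho$ there is a compatible $u_\rho$ such that
\[
Tu_\rho=R_p\ \text{ on }B(p,\rho),\qquad u_\rho=u\ \text{ outside }\bigcup_pB(p,3\rho),\qquad\|u_\rho-u\|\le C\rho .
\]
If $R_p$ is constant, then $u_\rho$ is affine on $B(p,\rho)$. If in addition $u$ is affine near $p$, then $u_\rho=u$ on $B(p,3\rho)$.
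\end{lemma}

\begin{proof}
Write $R_p=Tu(p)+\theta_pJ(x-p)$. Let $P_p$ be the first order Taylor polynomial of $u$ at $p$ minus $\theta_p|x-p|^2/2$, so that $TP_p=R_p$. Put
\[
u'=u+\sum_p\chi\Big(\frac{|x-p|}{2\rho}\Big)(P_p-u).
\]
Then $|D^j(u'-u)|\le C_j\rho^{2-j}$ for all $j$. On a bar $I$, the defect $d=c_I(Tu)-e\cdot Tu'$ is supported at distances between $\rho$ and $2\rho$ from the ends, and $|d^{(j)}|\le C_j\rho^{1-j}$. Add the function given by Lemma~\ref{lem:corr} with width $c\rho$. If $c$ is small in terms of the angles of the truss, its support lies in the annuli $B(p,3\rho)\setminus B(p,\rho)$ and meets no other member. Altogether we have changed $D^2u$ by $\cO(1)$ on a set of area $\cO(\rho^2)$.
\end{proof}

\subsection{A row of blocks acts as a bar}

Let $I=[0,l]\times\{0\}\subset\Omega$ in the coordinates $(s,y)$. For a large integer $N$ put
\[
w=l/N,\qquad\delta=w^{3/2}.
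\]
From the strip $(0,l)\times(-w,w)$ remove the \emph{gaps} $|s-iw|\le\delta/2$, $1\le i<N$. What remains is a set $\omega_I$ consisting of $N$ \emph{blocks}.

\begin{lemma}\label{lem:bar}
\begin{itemize}
\item[(a)] If $u\in H$ and $b_{\omega_I}(u)=0$, then the constant value $c_i$ of $e\cdot Tu$ on the $i$-th block satisfies $|c_i-c_I(Tu)|\le Cw^{1/4}\|u\|$.
\item[(b)] Let $u\in C_c^\infty(\Omega)$ be affine on the discs of radius $\rho$ about the ends of $I$, and let $e\cdot Tu$ be constant on $I$. For large $N$ there is $u_w\in H$ with $b_{\omega_I}(u_w)=0$ and $\|u_w-u\|\le Cw^{1/4}$, such that $u_w-u$ is supported in $[\rho/2,l-\rho/2]\times[-2w,2w]$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $P_i$ be the affine function equal to $u$ on the $i$-th block, and let $s_i=iw+\delta/2$. Taylor's formula across the $i$-th gap, applied to $u-P_i$, gives for almost every $y$
\[
|(P_{i+1}-P_i)(s_i,y)|^2\le\frac{\delta^3}3\int_{s_i-\delta}^{s_i}|\partial_s^2u|^2\,ds .
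\]
The function $(P_{i+1}-P_i)(s_i,\cdot)$ is affine with slope $c_{i+1}-c_i$. Integration over $|y|<w$ therefore yields
\begin{equation}\label{eq:gap}
w^3|c_{i+1}-c_i|^2\le C\delta^3\int_{\text{gap }i}|D^2u|^2\,dx .
\end{equation}
By the Cauchy--Schwarz inequality,
\[
\sum_i|c_{i+1}-c_i|\le C(\delta/w)^{3/2}N^{1/2}\|u\|\le Cw^{1/4}\|u\| .
\]
The gaps cover a part of $I$ of length $\cO(w^{1/2})$, and $\|Tu\|_{L^2(I)}\le C\|u\|$. Hence $c_I(Tu)$ differs from a convex combination of the $c_i$ by at most $Cw^{1/4}\|u\|$. This proves (a).

(b) Let $h(s)=u(s,0)$ and $\bar c=c_I(Tu)$. Then $h(s)+\bar cy-u$ vanishes to second order on $I$, and vanishes identically near the ends.

On each cell $[iw,(i+1)w]$, replace the restriction of $h''$ by the combination of the indicator functions of the two adjacent gap intervals that has the same moments of order $0$ and $1$. The coefficients are $\cO(w/\delta)$, and they are zero for the cells near the ends of $I$. The change has a second primitive supported within $\delta/2$ of the cell. Adding these primitives to $h$, we obtain $h_w$ such that $h_w''$ is supported in the gaps and
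\[
|h_w-h|\le Cw^2,\qquad|h_w'-h'|\le Cw,\qquad|h_w''|\le Cw/\delta .
\]
For $0\le s\le l$ set
\[
u_w=u+\chi\Big(\frac y{2w}\Big)\big(h_w(s)+\bar cy-u\big),
\]
and put $u_w=u$ elsewhere. This function is affine on every block, and $u_w-u$ has the stated support. Moreover $D^2(u_w-u)$ is $\cO(w/\delta)$ on a set of area $\cO(\delta)$, and $\cO(1)$ on the rest of a set of area $\cO(w)$. Thus $\|u_w-u\|^2\le C(w^2/\delta+w)\le Cw^{1/2}$.
\end{proof}

\subsection{Realization of a truss}

A bar will be a row of blocks, a node a small disc, and a spring a rib of width proportional to $1/M$. All three are made of the same material. Given $\omega$ and $M$, we abbreviate
\[
[u]=\|u\|+\big(Mb_\omega(u)\big)^{1/2}.
\]

\begin{lemma}\label{lem:truss}
Consider a truss with springs $S_1,\dots,S_r$, numbers $\varepsilon,\eta>0$, and a finite set $\cU$ of compatible functions that are affine near the ends of the springs. There are a measurable $\omega\subset\Omega$ with $|\omega|<\eta$, a number $M>1/\eta$, and linear maps $\xi_p:H\to\R^2$, one for each node, such that for all $u\in H$
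\begin{align}
|e\cdot\xi_p(u)-c_I(Tu)|&\le
\begin{cases}\eta\,[u],&p\text{ an end of a bar }I,\\ (\varepsilon+\eta)[u],&p\text{ an end of a spring }I,\end{cases}\label{eq:t1}\\
\varepsilon^{-1}\Big(\sum_j\el_{S_j}(\xi(u))^2\Big)^{1/2}&\le\big(Mb_\omega(u)\big)^{1/2}+\eta\,[u].\label{eq:t2}
\end{align}
Moreover, for each $u\in\cU$ there is $\tilde u\in H$ with $\|\tilde u-u\|\le\eta$ and
\begin{equation}\label{eq:t3}
Mb_\omega(\tilde u)\le\varepsilon^{-2}\sum_j\frac{|S_j|}{\kappa_{S_j}}\int_{S_j}W(D^2u)\,ds+\eta .
\end{equation}
\end{lemma}

\begin{proof}
We choose first $\rho$ small, then $N$ large, and then $M$ large. Let $\omega_0$ be the union of the discs $B(p,\rho/2)$ over all nodes and of the sets $\omega_I$ over all bars. Let $\xi_p(u)$ be the mean of $Tu$ over $B(p,\rho/2)$.

To each $u\in\cU$ apply Lemma~\ref{lem:node} with constant $R_p$, and then Lemma~\ref{lem:bar}(b) on every bar. For large $N$, the change made along one bar meets neither the discs, nor the springs, nor the strips of the other bars. We obtain $\tilde u$ with $\|\tilde u-u\|\le\eta$ and $b_{\omega_0}(\tilde u)=0$, and $\tilde u=u$ near the springs. We may also assume that $|\omega_0|<\eta/2$.

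Let $p$ be an end of a bar $I$. The end block of $\omega_I$ overlaps $B(p,\rho/2)$. By Lemma~\ref{lem:bar}(a), the functional $u\mapsto e\cdot\xi_p(u)-c_I(Tu)$ has norm at most $\eta/2$ on $\ker\cN_{\omega_0}$ when $N$ is large. The orthogonal complement of this kernel is the closure of the range of $\cN_{\omega_0}^{1/2}$. So the functional can be written as $a(z,u)+a(z',\cN_{\omega_0}^{1/2}u)$ with $\|z\|\le\eta$. This gives the first case of \eqref{eq:t1} for every $\omega\supset\omega_0$, once $M\ge\|z'\|^2/\eta^2$.

Now let $\omega=\omega_0\cup\omega_1\cup\dots\cup\omega_r$, where
\[
\omega_j=S_j\times(-\tau_j/2,\tau_j/2),\qquad\tau_j=\frac{|S_j|}{\varepsilon^2\kappa_{S_j}M}.
\]
For large $M$ these ribs are disjoint and $|\omega|<\eta$. Also $Mb_\omega(\tilde u)\le M\sum_{j\ge1}b_{\omega_j}(u)$. Since $u$ is smooth, \eqref{eq:t3} follows for large $M$.

For $u\in H$, let $v_j(s)$ be the mean of $e\cdot Tu$ over the cross-section of $\omega_j$ at $s$. By \eqref{eq:kappa},
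\[
\operatorname{osc}v_j\le|S_j|^{1/2}\|v_j'\|_{L^2}
\le\Big(\frac{|S_j|\,b_{\omega_j}(u)}{\kappa_{S_j}\tau_j}\Big)^{1/2}
=\varepsilon\big(Mb_{\omega_j}(u)\big)^{1/2}.
\]
Let $p$ be an end of $S_j$. By the trace and Poincar\'e inequalities in $B(p,\rho/2)\subset\omega$, the mean of $v_j$ over the points within $\rho/4$ of $p$ differs from $e\cdot\xi_p(u)$ by at most $Cb_\omega(u)^{1/2}\le CM^{-1/2}[u]$. The mean of $v_j$ over all of $S_j$ differs from $c_{S_j}(Tu)$ by at most $C\tau_j^{1/2}\|u\|$. For large $M$, these three estimates give \eqref{eq:t2} and the second case of \eqref{eq:t1}.
\end{proof}

\section{CONSTRUCTION OF PRESCRIBED LOW-RANK PERTURBATIONS}\label{sec:lrp}

We now make $Mb_\omega(u)$ imitate $|\ell(u)|^2=\sum_{j=1}^r\ell_j(u)^2$ for arbitrary $\ell_1,\dots,\ell_r\in H^*$. The first step places the functionals on disjoint loops, so that no members ever have to cross. A field of forces $f$ on a finite union of segments $\gamma$ is \emph{balanced} if $\int_\gamma f\cdot R\,ds=0$ for all rigid motions $R$. Forces $f_i$ at points $b_i$ are balanced if $\sum_if_i\cdot R(b_i)=0$ for all such $R$.

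\begin{lemma}\label{lem:dense}
The $r$-tuples of functionals
\[
\ell_j(u)=\int_{\gamma_j}f^j\cdot Tu\,ds,\qquad j=1,\dots,r,
\]
with pairwise disjoint simple closed polygons $\gamma_j\subset\Omega$ and balanced $f^j\in L^2(\gamma_j;\R^2)$, are dense in $(H^*)^r$.
\end{lemma}

\begin{proof}
Let $Y_1,\dots,Y_r$ be disjoint dense subsets of $\R$. Consider the linear space of functionals $\int_\Sigma f\cdot Tu\,ds$, where $\Sigma$ is a finite union of closed horizontal segments in $\Omega$ at heights in $Y_j$, and $f\in L^2(\Sigma;\R^2)$ is balanced.

Suppose that all of them vanish at $u$. Then $Tu$ agrees with a rigid motion on each such $\Sigma$. A rigid motion is determined by its values on one segment, so it is the same motion for all $\Sigma$. Traces depend continuously on the height, so $Tu$ is a rigid motion on $\Omega$. Since $Tu\in H_0^1$, we get $Tu=0$ and hence $u=0$. Thus the space is dense in $H^*$.

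Choose one functional from each of these $r$ spaces. Their sets $\Sigma_j$ are disjoint. A connected open subset of the plane stays connected when finitely many disjoint simple polygonal arcs contained in it are removed. We can therefore join the components of each $\Sigma_j$ end to end, one at a time, and obtain disjoint simple polygonal arcs containing the $\Sigma_j$. By the same fact, each arc can be closed within a thin neighborhood of itself. Extend the forces by zero.
\end{proof}

Call a simple closed polygon $\Gamma$ a \emph{chain} if it has at least six vertices and no two consecutive edges are parallel. Denote its vertices by $b_i$, its edges by $I_i=[b_i,b_{i+1}]$ and their directions by $e_i$, with cyclic indices. For a vector field $v$, define $X_i(v)\in\R^2$ by
\[
e_{i-1}\cdot X_i(v)=c_{I_{i-1}}(v),\qquad e_i\cdot X_i(v)=c_{I_i}(v).
\]
If $v$ is smooth and $e_i\cdot v$ is constant on each $I_i$, then $X_i(v)=v(b_i)$. This applies in particular to rigid motions. A \emph{chain functional} is one of the form
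\begin{equation}\label{eq:chain}
u\mapsto\sum_if_i\cdot X_i(Tu)\qquad\text{with balanced forces }f_i\text{ at the }b_i .
\end{equation}

\begin{lemma}\label{lem:zig}
Let $\ell_1,\dots,\ell_r$ be as in Lemma~\ref{lem:dense}. For large $N$ there are disjoint chains $\Gamma_1^N,\dots,\Gamma_r^N\subset\Omega$ carrying chain functionals $\ell_j^N$ such that $\ell_j^N\to\ell_j$ in $H^*$. Every $u\in C_c^\infty(\Omega)$ is the limit in $H$ of functions $u_N$ compatible with the truss whose bars are the edges of these chains.
\end{lemma}

\begin{proof}
Divide each side of $\gamma_j$ into $N$ equal pieces. Replace each piece by the other two sides of the triangle erected on its left with base angles $\beta$ and $2\beta$. Here $\beta>0$ is fixed and small in terms of the angles of the polygons. Put $L=1/N$. For large $N$ we obtain disjoint chains in $\Omega$. Their edges have length comparable to $L$, their directions come from a finite set independent of $N$, and nonadjacent edges are at least $cL$ apart.

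Let $\mathcal I_Nv$ be the piecewise linear field on $\gamma_j$ with the values $X_i(v)$ at the division points. Define
\[
\ell_j^N(u)=\int_{\gamma_j}f^j\cdot\mathcal I_N(Tu)\,ds .
\]
This has the form \eqref{eq:chain}, and its forces are balanced because $\mathcal I_NR=R$ for rigid motions. On each piece, $\mathcal I_Nv-v$ depends only on $v$ in a disc of radius $CL$, and it vanishes for constant $v$. These discs have bounded overlap. The scaled trace and Poincar\'e inequalities give
\[
\|\mathcal I_Nv-v\|_{L^2(\gamma_j)}^2\le CL\,\|\nabla v\|_{L^2}^2 .
\]
Hence $\ell_j^N\to\ell_j$.

If $u$ is smooth, then $|X_i(Tu)-Tu(b_i)|\le CL$. Let $P_i$ be the affine function with $P_i(b_i)=u(b_i)$ and $TP_i=X_i(Tu)$. With $c$ small, put
\[
u'=u+\sum_i\chi\Big(\frac{|x-b_i|}{cL}\Big)(P_i-u).
\]
On $I_i$, the defect $d=c_{I_i}(Tu)-e_i\cdot Tu'$ vanishes within $cL/2$ of both ends, and $|d^{(j)}|\le C_jL^{1-j}$. Remove it by Lemma~\ref{lem:corr} with width $c'L$, where $c'$ is so small that no other edge is met. The resulting $u_N$ is compatible. Since $D^2(u_N-u)$ is bounded and supported in a set of area $\cO(L)$, we have $u_N\to u$.
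\end{proof}

\begin{theorem}\label{thm:lrp}
Let $\ell\in(H^*)^r$, let $\cU\subset H$ be finite, and let $\eta>0$. There are a measurable $\omega\subset\Omega$ with $|\omega|<\eta$ and a number $M>1/\eta$ such that
\begin{equation}\label{eq:low}
|\ell(u)|\le\big(Mb_\omega(u)\big)^{1/2}+\eta\,[u]\qquad\text{for all }u\in H,
\end{equation}
and such that for each $u\in\cU$ there is $\tilde u\in H$ with
\begin{equation}\label{eq:rec}
\|\tilde u-u\|\le\eta,\qquad Mb_\omega(\tilde u)\le|\ell(u)|^2+\eta .
\end{equation}
\end{theorem}

\begin{proof}
Since $\eta$ is arbitrary, we may perturb $\ell$ and the elements of $\cU$ slightly in norm. By Lemmas~\ref{lem:dense} and \ref{lem:zig}, we may assume that the $\ell_j$ are chain functionals on disjoint chains and that every $u\in\cU$ is compatible with all their edges. Everything below takes place in disjoint neighborhoods of the chains. We describe it for one chain $\Gamma$, with functional $\ell_j$ given by \eqref{eq:chain}.

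\medskip\noindent\emph{Step 1: bending moments.}
For an affine function $A$ and a rigid motion $R$ with angular velocity $\theta$, the number
\[
\langle A,R\rangle=\theta A(x)-J\nabla A\cdot R(x)
\]
does not depend on $x$. This pairing is nondegenerate. For nonconstant $A$, it is a nonzero multiple of the component of $R$ along the line $A=0$. In particular,
\[
\langle A_i,R\rangle=e_i\cdot R|_{I_i}\qquad\text{for }A_i(x)=Je_i\cdot(x-b_i).
\]
The function $Jf_i\cdot(x-b_i)$ pairs with $R$ to give $f_i\cdot R(b_i)$. The forces are balanced, so these functions sum to zero. Hence there are affine functions $\Phi_i$, with cyclic index, such that
\[
\Phi_i-\Phi_{i-1}=Jf_i\cdot(x-b_i).
\]
By adding a common constant we arrange that $\Phi_i\ge1$ on $\overline\Omega$. Summation by parts gives, for any rigid motions $R_i$,
\begin{equation}\label{eq:sbp}
\sum_if_i\cdot R_i(b_i)=-\sum_i\langle\Phi_i,R_{i+1}-R_i\rangle .
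\end{equation}

\medskip\noindent\emph{Step 2: rotations at the vertices.}
Given vectors $\xi_i$ at the vertices, we define their \emph{lift} $R_i=\xi_i+\theta_iJ(x-b_i)$ by $\theta_1=0$ and
\begin{equation}\label{eq:lift}
\langle\Phi_i,R_{i+1}-R_i\rangle=0\qquad(i\ne0).
\end{equation}
The coefficient of $\theta_{i+1}$ in this equation is $\Phi_i(b_{i+1})\ge1$. So the angles are determined one after another around the chain, ending with $\theta_0$. By \eqref{eq:sbp},
\begin{equation}\label{eq:lift0}
\langle\Phi_0,R_1-R_0\rangle=-\sum_if_i\cdot\xi_i .
\end{equation}

For $u\in\cU$, let $(R_i)$ be the lift of $\xi_i=Tu(b_i)$. Then $\langle A_i,R_{i+1}-R_i\rangle=0$ for all $i$, and the right side of \eqref{eq:lift0} is $-\ell_j(u)$. Regard the midpoint of $I_0$ as an extra node with a constant rigid motion, and apply Lemma~\ref{lem:node}. After this further small perturbation, which leaves the $\xi_i$ unchanged, we have $Tu=R_i$ near each $b_i$, and $u$ is affine near the midpoint of $I_0$.

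\medskip\noindent\emph{Step 3: the spring.}
Choose a closed segment $S$ in the interior of $I_0$ near which all $u\in\cU$ are affine. From now on $S$ is a spring, and the two remaining parts of $I_0$ are bars. Choose a smooth $g$, compactly supported in the interior of $S$, with $\int g=1$ and with $|S|\int g^2$ close to $1$.

We need a function that stretches the spring. In the coordinates of $I_0$, let $\Xi^\nu$ be the entry of $\Xi_S$ that corresponds to $\partial_s^{2-\nu}\partial_y^\nu$. Put
\begin{equation}\label{eq:psi}
\psi_0=\sum_{\nu=0}^2U_\nu(s)\frac{y^\nu}{\nu!},\qquad U_\nu^{(2-\nu)}=\Xi^\nu g,\qquad U_\nu=0\ \text{ to the left of }\supp g .
\end{equation}
On $I_0$ we have $D^2\psi_0=g\,\Xi_S$ and $\partial_s(e_0\cdot T\psi_0)=g$. On either side of $\supp g$, the function $\psi_0$ is affine.

Let $\hat\xi_1=T\psi_0(b_1)$. Define $\hat\xi_2$ by $e_1\cdot\hat\xi_2=e_1\cdot\hat\xi_1$ and $e_2\cdot\hat\xi_2=0$, and let all other $\hat\xi_i$ be zero. These vectors give elongation $1$ on $I_0$ and $0$ on the other edges. Let $(\hat R_i)$ be their lift, and put $\hat\ell=\sum_if_i\cdot\hat\xi_i$.

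Take a smooth function supported near $\Gamma$ that equals $\psi_0$ near $I_0$ and is affine near each $b_i$, with $T$ equal to $\hat\xi_i$ there. Correct it on the edges $I_i$, $i\ne0$, by Lemma~\ref{lem:corr}, and then apply Lemma~\ref{lem:node}. We obtain a compatible $\psi$ with $\psi=\psi_0$ near $S$ and $T\psi=\hat R_i$ near each $b_i$. No bound on its size is needed.

\medskip\noindent\emph{Step 4: the ladder.}
For small $\varepsilon>0$, let $b_i'$ be the intersection of the lines $A_{i-1}=\varepsilon\Phi_{i-1}$ and $A_i=\varepsilon\Phi_i$. Since $\Phi_{i-1}(b_i)=\Phi_i(b_i)$, we have
\[
b_i'=b_i+\varepsilon\Phi_i(b_i)\,z_i+\cO(\varepsilon^2),\qquad\text{where}\quad Je_{i-1}\cdot z_i=Je_i\cdot z_i=1 .
\]
The vector $z_i$ bisects the angle on the left of $\Gamma$ at $b_i$. The segment $I_i'=[b_i',b_{i+1}']$ has direction $e_i'=e_i+\cO(\varepsilon)$ and lies on the left of the line of $I_i$, at distance at least $\varepsilon$. We add the segments $I_i'$ and the rungs $[b_i,b_i']$ as bars.

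For small $\varepsilon$ this is a truss. Indeed, near $b_i$ and after magnification by $1/\varepsilon$, the figure tends to a corner, a disjoint translate of it along its bisector, and the segment joining the two tips. Away from the vertices no crossing is possible.

Suppose that vectors $\xi_p$ at the nodes give zero elongation on every bar. For each rung there is then a rigid motion $Z_i$ with $Z_i(b_i)=\xi_{b_i}$ and $Z_i(b_i')=\xi_{b_i'}$. The other bars give
\[
\langle A_i-\varepsilon\Phi_i,Z_{i+1}-Z_i\rangle=0\ \text{ for all }i,\qquad
\langle A_i,Z_{i+1}-Z_i\rangle=\begin{cases}\el_S(\xi),&i=0,\\0,&i\ne0.\end{cases}
\]
By \eqref{eq:sbp}, $\sum_if_i\cdot\xi_{b_i}=-\varepsilon^{-1}\el_S(\xi)$. Linear algebra now shows that for arbitrary nodal vectors
\begin{equation}\label{eq:lever}
\Big|\sum_if_i\cdot\xi_{b_i}+\varepsilon^{-1}\el_S(\xi)\Big|\le C_\varepsilon\max_{\text{bars }I}|\el_I(\xi)| .
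\end{equation}

\medskip\noindent\emph{Step 5: fitting $u\in\cU$ to the ladder.}
Put
\[
\alpha=-\frac{\varepsilon\,\ell_j(u)}{1+\varepsilon\hat\ell},\qquad u'=u+\alpha\psi,\qquad R_i^\varepsilon=R_i+\alpha\hat R_i .
\]
Then $Tu'=R_i^\varepsilon$ in a neighborhood of $b_i$ that does not depend on $\varepsilon$. So $u'$ is compatible with the rungs, as well as with the bars in $\Gamma$. Furthermore,
\begin{equation}\label{eq:top}
\langle A_i-\varepsilon\Phi_i,R^\varepsilon_{i+1}-R^\varepsilon_i\rangle=0\qquad\text{for all }i .
\end{equation}
For $i\neq0$ this follows from \eqref{eq:lift}. For $i=0$, by \eqref{eq:lift0}, the left side equals $\varepsilon\ell_j(u)+\alpha(1+\varepsilon\hat\ell)=0$.

By \eqref{eq:top}, $R_i^\varepsilon$ and $R_{i+1}^\varepsilon$ have the same component $\bar c_i$ along $I_i'$. Hence the defect $d=\bar c_i-e_i'\cdot Tu'$ on $I_i'$ vanishes within a fixed distance of both ends. It is $\cO(\varepsilon)$ together with each of its derivatives, because $\alpha=\cO(\varepsilon)$, the segment $I_i'$ is an $\cO(\varepsilon)$ perturbation of $I_i$, and $e_i\cdot Tu$ is constant on $I_i$. Remove the defect by Lemma~\ref{lem:corr} with width $\varepsilon/2$. The correction has bounded second derivatives, and its support has area $\cO(\varepsilon)$ and meets no other member.

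Doing this on every chain, we obtain a function $u_\varepsilon$ that is compatible with all the ladders and affine near the ends of the springs. It satisfies $\|u_\varepsilon-u\|\le C\varepsilon^{1/2}$. On $S$ we have $D^2u_\varepsilon=\alpha g\,\Xi_S$. Therefore, as $\varepsilon\to0$,
\begin{equation}\label{eq:energy}
\varepsilon^{-2}\frac{|S|}{\kappa_S}\int_SW(D^2u_\varepsilon)\,ds=\frac{\alpha^2}{\varepsilon^2}\,|S|\int g^2\ \longrightarrow\ \ell_j(u)^2\,|S|\int g^2 .
\end{equation}

\medskip\noindent\emph{Step 6: conclusion.}
Apply Lemma~\ref{lem:truss} to the union of the ladders and the functions $u_\varepsilon$, with this $\varepsilon$ and with a small $\eta'$ in place of $\eta$. By \eqref{eq:t3} and \eqref{eq:energy}, we get \eqref{eq:rec} if $|S|\int g^2$ is close enough to $1$ on each chain and $\varepsilon,\eta'$ are small.

Now let $u\in H$ be arbitrary and $\xi=\xi(u)$. By \eqref{eq:t1}, every bar has elongation at most $2\eta'[u]$ in absolute value. Also, $e_i\cdot\xi_{b_i}$ and $e_i\cdot\xi_{b_{i+1}}$ are within $C(\varepsilon+\eta')[u]$ of $c_{I_i}(Tu)$. For $i=0$ we use here that $c_{I_0}$ is a convex combination of the means over the three parts of $I_0$. Hence
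\[
|X_i(Tu)-\xi_{b_i}|\le C(\varepsilon+\eta')[u],
\]
where $C$ depends only on the chain. Together with \eqref{eq:lever} and \eqref{eq:t2}, this gives
\[
|\ell(u)|\le\big(Mb_\omega(u)\big)^{1/2}+(C\varepsilon+C'_\varepsilon\eta')[u].
\]
Choosing first $\varepsilon$ and then $\eta'$ small proves \eqref{eq:low}.
\end{proof}

\section{MAIN SINGULAR PERTURBATION RESULTS}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^2$ be bounded, open and connected, and let $W$ be positive definite.
\begin{itemize}
\item[(i)] For any measurable $\omega_n\subset\Omega$ and any $M_n\to\infty$, there is $E\in\cE$ such that, along a subsequence,
\begin{equation}\label{eq:main}
G_{\omega_n}(1+tM_n)f\ \rightharpoonup\ F_E(t)\,G_0f\quad\text{in }H_0^2(\Omega),\qquad\text{for all }t>0,\ f\in H^* .
\end{equation}
\item[(ii)] Conversely, for every $E\in\cE$ there are islands $\omega_n$ with $|\omega_n|\to0$ and numbers $M_n\to\infty$ such that \eqref{eq:main} holds.
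\item[(iii)] If $E$ is projection-valued, the convergence in \eqref{eq:main} is strong.
\end{itemize}
\end{theorem}

\begin{proof}
Parts (i) and (iii) follow from Lemma~\ref{lem:top}. The measures for which (ii) holds form a closed subset of the metrizable space $\cE$. By Lemma~\ref{lem:dil}, it suffices to treat the spectral measure $E$ of an operator $\Lambda\ge0$ of finite rank. Write $a(\Lambda u,u)=|\ell(u)|^2$ with $\ell\in(H^*)^r$.

Let $u^1,u^2,\dots$ be dense in $H$. Let $\omega_n$ and $M_n$ be given by Theorem~\ref{thm:lrp} with $\cU=\{u^1,\dots,u^n\}$ and $\eta=1/n$. For $x\in H$ and $t>0$ we have
\begin{align*}
V_n:=a\big((I+tM_n\cN_{\omega_n})^{-1}x,x\big)&=\max_u\big\{2a(x,u)-\|u\|^2-tM_nb_{\omega_n}(u)\big\},\\
V:=a\big((I+t\Lambda)^{-1}x,x\big)&=\max_u\big\{2a(x,u)-\|u\|^2-t|\ell(u)|^2\big\}.
\end{align*}
By \eqref{eq:rec} and the density of the $u^i$, $\liminf V_n\ge V$. The maximizers $u_n$ in the first line satisfy $\|u_n\|^2+tM_nb_{\omega_n}(u_n)\le\|x\|^2$. So \eqref{eq:low} gives $|\ell(u_n)|^2\le M_nb_{\omega_n}(u_n)+o(1)$, and $\limsup V_n\le V$. By polarization and Lemma~\ref{lem:top}(b), $E_{\omega_n,M_n}\to E$.

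It remains to turn $\omega_n$ into an island. Every measurable subset of $\Omega$ is a limit in measure of islands. To see this, approximate it by finitely many disjoint closed squares in $\Omega$, join them one at a time by thin disjoint corridors, and round the corners. By Lemma~\ref{lem:top}(c), with $M_n$ fixed, we can thus replace $\omega_n$ by an island while changing $|\omega_n|$ and $E_{\omega_n,M_n}$ as little as we like.
\end{proof}

\begin{remark}
For each single island, the solution still becomes linear on it as $m\to\infty$, in agreement with \cite{AY}. Theorem~\ref{thm:main} describes what can happen before that regime is reached. For example, let $I=F_0\ge F_1\ge\dots\ge F_p\ge F_{p+1}=0$ be arbitrary operators, and let $E$ have the mass $F_i-F_{i+1}$ at $K^{-2i-1}$, where $K$ is large. Then $F_E(K^{2i})=F_i+\cO(1/K)$. So one plate can approximate $F_1G_0,\dots,F_pG_0$ in turn as its contrast increases.
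\end{remark}

\subsection{Qualitative nature of the limits}

Let $g_0(x,y)$ be the Green's function of the homogeneous plate, that is, the deflection at $x$ under a unit point load at $y$.

\begin{corollary}\label{cor:green}
A symmetric function $g$ on $\Omega\times\Omega$ is a uniform limit of Green's functions of plates with a single island and contrast $m\ge1$ if and only if $g$ and $g_0-g$ are both positive semidefinite kernels.
\end{corollary}

\begin{proof}
Put $z_x=G_0\delta_x$. The Green's function of a plate is $a(Fz_x,z_y)$ with $0\le F\le I$, which gives necessity. Conversely, the $z_x$ span a dense subspace of $H$. So a kernel with the stated properties equals $a(Fz_x,z_y)$ for an operator $0\le F\le I$. Apply Theorem~\ref{thm:main}(ii) to $E=F\delta_0+(I-F)\delta_\infty$, for which $F_E(t)=F$. Since $H$ embeds in $C^{0,1/2}(\R^2)$, the set $\{z_x\}$ is relatively compact in $H$. Therefore weak convergence of the operators gives uniform convergence of the kernels.
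\end{proof}

In matrix terms, fix finitely many distinct points $x_i\in\Omega$. The inverse of $[g(x_i,x_j)]$ is the Schur complement of the plate onto the deflections at these points. By the corollary, every positive semidefinite perturbation of the homogeneous Schur complement, of any rank, is a limit obtained with one island.

\begin{corollary}\label{cor:energy}
Let $q:H\to[0,\infty]$ be lower semicontinuous, equal to a quadratic form on a linear subspace and to $+\infty$ outside it. There are islands $\omega_n$ with $|\omega_n|\to0$ and contrasts $m_n\to\infty$ such that, for every $f\in H^*$, the deflections $G_{\omega_n}(m_n)f$ converge strongly in $H$ to the minimizer of $\|u\|^2+q(u)-2f(u)$.
\end{corollary}

\begin{proof}
The form $q$ is closed. So it is the form of a self-adjoint operator $\Lambda\ge0$ in the closure $H_1$ of its domain. Let $E$ be the spectral measure of $\Lambda$, completed by the projection onto $H_1^\perp$ at $\lambda=\infty$. The minimizer is $F_E(1)G_0f$. Apply Theorem~\ref{thm:main}(ii) and (iii).
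\end{proof}

For instance, $q(u)$ may be $\int_\Omega\mathbb C(x)D^2u:D^2u\,dx$ with any measurable positive semidefinite tensor field $\mathbb C$. It may be $\int_\Omega|D^ku|^2dx$ for any $k\ge3$, or a nonlocal term such as $(u(x)+u(y))^2$ for two given points. It may also be the constraint that $u$ lie in any given closed subspace.

\subsection{Implication for low-rank solvers}

Hierarchical matrix methods rely on the fact that blocks of the solution operator between separated regions have rapidly decaying singular values. For second order equations with bounded contrast this was proved in \cite{BH}. For plates, no such gain is uniform in contrast and shape: these blocks can be as hard to compress as the whole operator. Let $s_j$ denote the $j$-th singular value in $L^2(\Omega)$.

\begin{corollary}\label{cor:rank}
Let $\Omega_1,\Omega_2\subset\Omega$ be nonempty open sets with disjoint closures. There are $c,C>0$ such that for all $j\ge1$
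\[
c\,j^{-2}\le\sup_{\omega\ \mathrm{island},\ m\ge1}\ s_j\big(1_{\Omega_1}G_\omega(m)1_{\Omega_2}\big)\le s_j(G_0)\le C\,j^{-2}.
\]
\end{corollary}

\begin{proof}
The $j$-th eigenvalue of a homogeneous clamped plate is comparable to $j^2$. The upper bounds follow from this and from $0\le G_\omega(m)\le G_0$.

Take a disc in $\Omega_1$ and a translate of it in $\Omega_2$. Let $\varphi_i$ be $L^2$-orthonormal clamped eigenfunctions of the first disc, with eigenvalues $\mu_i\le Ci^2$, and let $\varphi_i'$ be their translates. The functions $(\varphi_i+\varphi_i')/\sqrt{2\mu_i}$ are orthonormal in $H$. If $F$ is the projection onto their closed span, then
\[
1_{\Omega_1}FG_01_{\Omega_2}=\sum_i\frac{\varphi_i\otimes\varphi_i'}{2\mu_i}.
\]
Its $j$-th singular value is $1/(2\mu_j)$. By Corollary~\ref{cor:green}, $FG_0$ is a limit of operators $G_\omega(m)$ in the $L^2$ operator norm.
\end{proof}

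For a fixed island and contrast, the solution operators of a convergent conforming Galerkin discretization converge in the $L^2$ operator norm. So for each $j$ the lower bound is inherited by, for example, the Hsieh--Clough--Tocher discretization on sufficiently fine meshes.

\section{GENERALIZATION TO ELLIPTIC PDES OF ORDER $2k$}\label{sec:2k}

Let $W$ now be a positive definite quadratic form on symmetric $k$-tensors over $\R^2$. Put $H=H_0^k(\Omega)$ and $b_\omega(u)=\int_\omega W(D^ku)\,dx$, and keep the other definitions of \S\ref{sec:pde}. This covers the forms of order six and eight listed in \cite[\S6]{AY} when $0\le\sigma_k<1$ and $\gamma_4\ge0$.

\begin{theorem}\label{thm:2k}
Let $\Omega\subset\R^2$ be bounded, open and connected. For every $k\ge2$, Theorems~\ref{thm:lrp} and \ref{thm:main} and Corollaries~\ref{cor:green} and \ref{cor:energy} hold with $H=H_0^k(\Omega)$. For $k=1$, Theorem~\ref{thm:main}(ii) is false.
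\end{theorem}

\begin{proof}
For $k=1$, the maximum principle shows that all $G_\omega(m)$, and hence their weak limits, preserve positivity. If $z\in H$ changes sign and $\|z\|=1$, then $f\mapsto f(z)z$ does not preserve positivity. Yet this map is $FG_0$ for a projection $F$, and $F=F_E(t)$ for $E=F\delta_0+(I-F)\delta_\infty$.

Let $k\ge3$. We read $D^k$ for $D^2$. For a deflection, we read ``polynomial of degree less than $k$'' for ``affine'' and ``of degree $k$'' for ``quadratic''. Fix pairwise nonparallel vectors $\nu_1,\dots,\nu_{k-2}$ and redefine
\[
Tu=-J\nabla Qu,\qquad Q=\partial_{\nu_1}\cdots\partial_{\nu_{k-2}} .
\]
The map $T:H\to H_0^1(\Omega;\R^2)$ is bounded, and it is injective by the Fourier transform. The operator $Q$ maps the homogeneous polynomials of degree $j+k-2$ onto those of degree $j$.

Call a direction \emph{generic} if it is neither parallel nor perpendicular to any $\nu_j$. In the coordinates of a segment with generic direction $e$,
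\begin{equation}\label{eq:fact}
e\cdot Tu=q_e\prod_{j=1}^{k-1}(\partial_y-\mu_j\partial_s)\,u,\qquad q_e\ne0,\quad\mu_1,\dots,\mu_{k-1}\text{ real and distinct}.
\end{equation}
We use only trusses whose members have generic directions. This is possible for the following reason. In Lemma~\ref{lem:zig}, the edges and the bisectors $z_i$ have directions that differ from finitely many fixed ones by $\beta$, $-2\beta$ or $-\beta/2$. They are generic for all but finitely many small $\beta$. The members added in the ladder have directions that tend to these as $\varepsilon\to0$.

The order of the equation enters the preceding proofs only in the following places.

\medskip\noindent\emph{Lemma~\ref{lem:corr}.}
Assume the bounds on $d$ for $j\le k$, and take
\[
\varphi=\frac{d(s)\,y^{k-1}\chi(y/\rho)}{q_e\,(k-1)!}.
\]
Then $e\cdot T\varphi=d$ on $I$ by \eqref{eq:fact}, and $|D^k\varphi|\le CA$.

\medskip\noindent\emph{Lemmas~\ref{lem:node} and \ref{lem:zig}.}
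Let $\Pi$ be homogeneous of degree $k$ with $Q\Pi=-|x|^2/2$, so that $T\Pi=Jx$. In Lemma~\ref{lem:node}, let $P_p$ be the Taylor polynomial of degree $k-1$ plus $\theta_p\Pi(x-p)$. In Lemma~\ref{lem:zig}, let $P_i$ be the Taylor polynomial of degree $k-1$ plus a homogeneous polynomial of degree $k-1$ in $x-b_i$, with coefficients $\cO(L)$, chosen so that $TP_i=X_i(Tu)$. Then $|D^j(u'-u)|$ is at most $C_j\rho^{k-j}$ and $C_jL^{k-j}$, respectively. The defects obey the same bounds as before.

\medskip\noindent\emph{The spring.}
In \eqref{eq:psi}, sum over $0\le\nu\le k$ and require $U_\nu^{(k-\nu)}=\Xi^\nu g$, where $\Xi^\nu$ corresponds to $\partial_s^{k-\nu}\partial_y^\nu$. Again $D^k\psi_0=g\,\Xi_S$ on $I_0$, and $\psi_0$ has degree less than $k$ on either side of $\supp g$.

\medskip\noindent\emph{Lemma~\ref{lem:bar}.}
Here the gaps must be slanted. Put $L=l/N$, $w=L/(1+2\max_j|\mu_j|)$ and $\delta=w^{3/2}$. Give the index $i$ the \emph{type} $j\in\{1,\dots,k-1\}$ with $j\equiv i\pmod{k-1}$. The $i$-th gap, $1\le i<N$, is the part of the strip $(0,l)\times(-w,w)$ where
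\[
|s+\mu_jy-iL|\le\delta/2 .
\]
The gaps are disjoint, and the blocks between them are trapezoids.

For part (a), consider a gap of type $j$. Let $v\in H^2$ be the right side of \eqref{eq:fact} with the $j$-th factor omitted. It has degree at most one on both adjacent blocks. In the coordinates $(s+\mu_jy,\,y)$ the gap is a rectangle, and $e\cdot Tu$ is the derivative of $v$ with respect to the second coordinate. So the proof of \eqref{eq:gap} applies to $v$, and it gives \eqref{eq:gap} with $D^ku$ on the right. The rest of (a) is unchanged.

For part (b), let $P$ be the polynomial equal to $u$ near the left end, so that $e\cdot T(u-P)=0$ on $I$. For $0\le i\le k-2$, let $V_i$ be the $i$-fold primitive from $s=0$ of $\partial_y^i(u-P)(s,0)$. Solve the Vandermonde system $\sum_j\mu_j^ih_j=V_i$, and put
\[
u^*=P+\sum_{j=1}^{k-1}h_j(s+\mu_jy).
\]
The $h_j$ vanish for $s<\rho$ and are polynomials of degree less than $k$ for $s>l-\rho$. We extend them accordingly to $\R$.

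By construction, $\partial_y^i(u^*-u)=0$ on $I$ for $i\le k-2$. The same holds for $i=k-1$, because $e\cdot T(u^*-u)=0$ on $I$ and $q_e\ne0$. Thus $u^*-u$ vanishes to order $k$ on $I$. Near the ends both functions have degree less than $k$, so they coincide there.

Next, cut $I$, starting at $s=L/2$, into intervals of length $k(k-1)L$. The leftover pieces at the two ends lie where $h_j^{(k)}=0$. Each full interval contains exactly $k$ gap intervals $|s-iL|\le\delta/2$ of type $j$. On it, replace $h_j^{(k)}$ by the combination of their indicator functions that has the same moments of order $0,\dots,k-1$. After rescaling, the matrix of this linear system tends to an invertible Vandermonde matrix as $\delta/L\to0$. So the coefficients exist for large $N$ and are $\cO(w/\delta)$.

Integrating $k$ times gives $h_{j,w}$. Its derivatives of order less than $k$ agree with those of $h_j$ at the ends of every interval. Hence $h_{j,w}=h_j$ near the ends of $I$, and
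\[
|(h_{j,w}-h_j)^{(i)}|\le Cw^{k-i}\quad(i<k),\qquad|h_{j,w}^{(k)}|\le Cw/\delta .
\]
Finally, for $0\le s\le l$ set
\[
u_w=u+\chi\Big(\frac y{2w}\Big)\Big(P+\sum_jh_{j,w}(s+\mu_jy)-u\Big).
\]
This function has degree less than $k$ on each block, and $u_w-u$ has the required support. By the Leibniz rule, $D^k(u_w-u)$ is $\cO(w/\delta)$ on a set of area $\cO(\delta)$, and $\cO(1)$ on the rest of a set of area $\cO(w)$. So $\|u_w-u\|\le Cw^{1/4}$, as before.

With these substitutions, the remaining arguments apply verbatim.
\end{proof}

\begin{remark}
The parameters of the construction are chosen one after another, and we have not tracked their sizes. How large the contrast must be to reach a given accuracy is left open.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AGKS}
{\sc B.~Aksoylu, I.~G. Graham, H.~Klie, and R.~Scheichl}, {\em Towards a rigorously justified algebraic preconditioner for high-contrast diffusion problems}, Comput. Vis. Sci., 11 (2008), pp.~319--331.

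\bibitem{AY}
{\sc B.~Aksoylu and Z.~Yeter}, {\em Robust multigrid preconditioners for the high-contrast biharmonic plate equation}, arXiv:0910.0487, 2009.

\bibitem{BH}
{\sc M.~Bebendorf and W.~Hackbusch}, {\em Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients}, Numer. Math., 95 (2003), pp.~1--28.

\bibitem{Bergman}
{\sc D.~J. Bergman}, {\em The dielectric constant of a composite material---a problem in classical physics}, Phys. Rep., 43 (1978), pp.~377--407.

\bibitem{BC07}
{\sc M.~Briane and J.~Casado-D\'iaz}, {\em Asymptotic behaviour of equicoercive diffusion energies in dimension two}, Calc. Var. Partial Differential Equations, 29 (2007), pp.~455--479.

\bibitem{BC12}
{\sc M.~Briane and J.~Casado-D\'iaz}, {\em Homogenization of stiff plates and two-dimensional high-viscosity Stokes equations}, Arch. Ration. Mech. Anal., 205 (2012), pp.~753--794.

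\bibitem{CS02}
{\sc M.~Camar-Eddine and P.~Seppecher}, {\em Closure of the set of diffusion functionals with respect to the Mosco-convergence}, Math. Models Methods Appl. Sci., 12 (2002), pp.~1153--1176.

\bibitem{CS03}
{\sc M.~Camar-Eddine and P.~Seppecher}, {\em Determination of the closure of the set of elasticity functionals}, Arch. Ration. Mech. Anal., 170 (2003), pp.~211--245.

\bibitem{CJW}
{\sc E.~T. Chung, L.~Jiang, and Y.~Wang}, {\em Topological spectral gap, multiscale Weyl's law, and homogenization in high-contrast PDEs}, arXiv:2606.16251, 2026.

\bibitem{GP}
{\sc K.~Golden and G.~Papanicolaou}, {\em Bounds for effective parameters of heterogeneous media by analytic continuation}, Comm. Math. Phys., 90 (1983), pp.~473--491.

\bibitem{GMO}
{\sc F.~Guevara Vasquez, G.~W. Milton, and D.~Onofrei}, {\em Complete characterization and synthesis of the response function of elastodynamic networks}, J. Elasticity, 102 (2011), pp.~31--54.

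\bibitem{Halmos}
{\sc P.~R. Halmos}, {\em Normal dilations and extensions of operators}, Summa Brasil. Math., 2 (1950), pp.~125--134.

\bibitem{LW}
{\sc C.~Licht and T.~Weller}, {\em Asymptotic analysis of a thin linearly elastic plate equipped with a periodic distribution of stiffeners}, C. R. M\'ecanique, 347 (2019), pp.~555--560.

\bibitem{Milton}
{\sc G.~W. Milton}, {\em The Theory of Composites}, Cambridge University Press, Cambridge, 2002.

\bibitem{MiltonOpen}
{\sc G.~W. Milton}, {\em Some open problems in the theory of composites}, arXiv:2008.03394, 2020.

\bibitem{Mosco}
{\sc U.~Mosco}, {\em Composite media and asymptotic Dirichlet forms}, J. Funct. Anal., 123 (1994), pp.~368--421.

\bibitem{WCJ}
{\sc Y.~Wang, E.~T. Chung, and L.~Jiang}, {\em Spectral gaps and low-energy modes for PDEs in anisotropic high-contrast media}, arXiv:2611.19235, 2026.

\end{thebibliography}

\end{document}
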